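# A SHORT PROOF OF THE LOG-SOBOLEV BOUNDS ON THE MIXING TIME OF FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

> Diaconis and Saloff-Coste showed that the log-Sobolev constant of a finite irreducible reversible chain determines its chi-square mixing time in continuous time, up to a doubly logarithmic factor. We give a short self-contained proof with the original constants, including their upper bound for nonreversible chains. The main simplification is in the lower bound, where one comparison of quadratic forms and one second derivative replace Stein's interpolation theorem and Rothaus's inequality. An appendix gives a short computation of their exact log-Sobolev constant for the chain $K(x,y)=\pi(y)$.

## 1. Introduction

The log-Sobolev constant of a Markov chain is defined by a variational problem in which time does not appear. The central theorem of Diaconis and Saloff-Coste [6] says that, for reversible chains, it nevertheless almost determines the time to stationarity. This paper proves that theorem by calculus and linear algebra. Earlier work is discussed at the end of this Introduction.

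Let $K$ be an irreducible Markov kernel on a finite set $\mathcal X$ with at least two points. Let $\pi$ be its stationary distribution and put $\pi_*=\min_x\pi(x)$. Functions are real valued. The mean $E$, the variance, the inner product and the norms $\|\cdot\|_p$ all refer to $\pi$. Set
$$H_t=e^{-t(I-K)},\qquad h_t^x(y)=\frac{H_t(x,y)}{\pi(y)},$$
$$\mathcal E(f,g)=\langle (I-K)f,g\rangle,\qquad \mathcal L(f)=E\Big(f^2\log\frac{f^2}{\|f\|_2^2}\Big).$$
The spectral gap $\lambda$ and the log-Sobolev constant $\alpha$ are the largest numbers such that, for all $f$,
$$\lambda\operatorname{Var}(f)\le\mathcal E(f,f),\qquad \alpha\,\mathcal L(f)\le\mathcal E(f,f).$$
The chi-square mixing time is
$$\tau=\inf\Big\{t>0:\ \max_x\|h_t^x-1\|_2\le 1/e\Big\}.$$

**THEOREM 1.1** ([6], Theorem 3.7 and Corollary 3.11).

(i) *If $\pi(x)\le 1/e$ and $c>0$, then*
$$\|h_t^x-1\|_2\le e^{1-c}\qquad\text{for }\ t=\frac1{2\alpha}\log\log\frac1{\pi(x)}+\frac c\lambda .$$
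*If $(K,\pi)$ is reversible, $2\alpha$ may be replaced by $4\alpha$.*

(ii) *If $(K,\pi)$ is reversible, then*
$$\frac1{2\alpha}\le\tau\le\frac{4+\log\log(1/\pi_*)}{4\alpha}.$$

The lower bound on $\tau$ is the part that has required machinery. In [6], the semigroup is extended to complex time, and Stein's interpolation theorem produces a family of operator norm bounds. Differentiating these gives a log-Sobolev inequality for functions of mean zero. Rothaus's inequality
$$\mathcal L(f)\le\mathcal L(f-Ef)+2\operatorname{Var}(f)\tag{1.1}$$
then handles general functions. Both Stein's theorem and (1.1) are quoted there without proof.

We use none of these steps. Given $f>0$, put $g=f-Ef$, $f_s=Ef+sg$ and $w_s=f_s^2/\|f_s\|_2^2$. We show that, for $0\le s\le1$,
$$\frac{d^2}{ds^2}\mathcal L(f_s)\ \le\ 2E(g^2\log w_s)+4\|g\|_2^2\ \le\ 4\tau\,\mathcal E(g,g).\tag{1.2}$$
The first inequality is a direct differentiation. The second comes from taking the logarithm of the matrix inequality $e^2(H_\tau-E)^2\le 1/w_s$, which follows from Cauchy–Schwarz. Integrating (1.2) twice gives $\mathcal L(f)\le2\tau\,\mathcal E(f,f)$.

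Section 2 proves the few facts about the semigroup and the Dirichlet form that we need. Section 3 proves Theorem 1.1. Section 4 tests the constants on two examples and extends the lower bound to other norms. The Appendix treats the other principal result of [6], the exact value of $\alpha$ for $K(x,y)=\pi(y)$.

The interpolation argument goes back at least to Davies and Simon [4] and remains in use; see Gao and Wang [9]. Maheux [14] replaces it by Nash inequalities and truncation, with a loss in the constants. Hermon and Peres [11], answering a question of J. Lee, bound $1/\alpha$ by a multiple of $\tau$ through hitting times and a maximal inequality. Their constant is $51$ in place of $2$.

The operator monotonicity of the logarithm, of which we prove the case needed, is due to Löwner [13]. Coles, Colbeck, Yu and Zwolak [3] use it to prove entropic uncertainty relations. That work and the related inequalities of Frank and Lieb [8] and Rumin [16] are the closest precedents known to us for Lemma 3.3. The derivative in (1.2) is the opening step of the usual proof of (1.1); see [15, 5]. Our contribution is to bound this derivative directly by the mixing hypothesis.

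For the upper bounds we claim no new idea. The computation is that of Gross [10], applied directly to the density of the process, as in [1, 18]. It is arranged so that no operator norms or duality are needed and one calculation covers both cases of Theorem 1.1(i).

## 2. Preliminaries

**2.1. The semigroup.** By irreducibility, $h_t^x>0$ for $t>0$. Differentiating $\langle h_t^x,u\rangle=H_tu(x)$ gives, for every function $u$,
$$\langle\partial_th_t^x,u\rangle=-\mathcal E(u,h_t^x).\tag{2.1}$$
Hence $\partial_t\|h_t^x-1\|_2^2=-2\mathcal E(h_t^x,h_t^x)\le-2\lambda\|h_t^x-1\|_2^2$, and so
$$\|h_{T+t}^x-1\|_2\le e^{-\lambda t}\|h_T^x-1\|_2\le e^{-\lambda t}\|h_T^x\|_2\qquad(T,t\ge0).\tag{2.2}$$

**2.2. Reversibility.** The chain is reversible when $K$ is self-adjoint on $\ell^2(\pi)$. In that case $h_t^x(y)=h_t^y(x)$. Moreover, the functions of mean zero have an orthonormal basis $(\psi_i)$ with $(I-K)\psi_i=\lambda_i\psi_i$. We also write $E$ for the orthogonal projection onto the constants.

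**2.3. Dirichlet forms.** Stationarity of $\pi$ gives
$$\mathcal E(f,f)=\tfrac12\sum_{x,y}\big(f(x)-f(y)\big)^2K(x,y)\pi(x).$$
Thus $\lambda>0$ by irreducibility, and $\tau<\infty$ by (2.2). Also $\mathcal E(|f|,|f|)\le\mathcal E(f,f)$. By continuity, a log-Sobolev inequality therefore need only be checked for $f>0$.

The reversible case of the next lemma is the Stroock–Varopoulos inequality.

**LEMMA 2.1.** *For $f>0$ and $0\le r\le1$,*
$$\mathcal E(f^{1-r},f^{1+r})\ge(1-r)\,\mathcal E(f,f).$$
*If $(K,\pi)$ is reversible, the factor $1-r$ on the right may be replaced by $1-r^2$.*

PROOF. With $d(x,y)=\log[f(x)/f(y)]$, the left side equals
$$\|f\|_2^2-\sum_{x,y}\pi(x)K(x,y)f(x)f(y)\,e^{r\,d(x,y)}.$$
This is concave in $r$. It equals $\mathcal E(f,f)$ at $r=0$ and $\mathcal E(1,f^2)=0$ at $r=1$, which gives the first claim. In the reversible case, exchanging $x$ and $y$ lets us replace $e^{rd}$ by $\cosh(rd)$, a power series in $r^2$ with nonnegative coefficients. The expression is then concave in $r^2$. □

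## 3. Logarithmic Sobolev inequalities

Section 3.1 differentiates $\mathcal L$ along a line. Section 3.2 proves the upper bounds in Theorem 1.1. Section 3.3, which does not depend on Section 3.2, proves the lower bound and the positivity of $\alpha$.

### 3.1. The second derivative of the entropy

**LEMMA 3.1.** *Let $m>0$ and $Eg=0$. On the interval of $s$ where $f_s=m+sg$ is positive, set $\phi(s)=\mathcal L(f_s)$ and $w_s=f_s^2/\|f_s\|_2^2$. Then $\phi(0)=\phi'(0)=0$ and*
$$\phi''(s)\le2E(g^2\log w_s)+4\|g\|_2^2,$$
*with equality at $s=0$. Consequently, $2\alpha\le\lambda$.*

PROOF. Differentiation gives
$$\phi'(s)=2E(f_s\,g\log w_s),\qquad \phi''(s)=2E(g^2\log w_s)+4\|g\|_2^2-4\frac{\langle f_s,g\rangle^2}{\|f_s\|_2^2}.$$
Since $w_0=1$ and $\langle f_0,g\rangle=0$, the claims about $\phi$ follow. Now divide $\alpha\phi(s)\le s^2\mathcal E(g,g)$ by $s^2$ and let $s\to0$. This gives $2\alpha\|g\|_2^2\le\mathcal E(g,g)$. □

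### 3.2. Convergence to stationarity

**LEMMA 3.2.** *Let $\ell=\log[1/\pi(x)]$ and $T\ge0$. Then*
$$\log\|h_T^x\|_2\le\tfrac12\,\ell\,e^{-2\alpha T}.$$
*If $(K,\pi)$ is reversible, then $\log\|h_T^x\|_2\le\ell/(1+e^{4\alpha T})$.*

PROOF. For $0\le t\le T$, let $r(t)=1-e^{-2\alpha(T-t)}$ in general, and $r(t)=\tanh[2\alpha(T-t)]$ in the reversible case. Then $-r'/2$ equals $\alpha(1-r)$ and $\alpha(1-r^2)$, respectively.

Put $p=2/(1+r)$ and $f=(h_t^x)^{p/2}$, so that
$$h_t^x=f^{1+r},\qquad (h_t^x)^{p-1}=f^{1-r},\qquad p'/p^2=-r'/2.$$
For $0<t<T$, equation (2.1) gives
$$\|f\|_2^2\,\frac d{dt}\log\|h_t^x\|_{p(t)}=-\frac{r'}2\,\mathcal L(f)-\mathcal E(f^{1-r},f^{1+r}).$$
The right side is at most $0$, by Lemma 2.1 and the definition of $\alpha$. Since $p(T)=2$,
$$\log\|h_T^x\|_2\le\log\|h_0^x\|_{p(0)}=\frac{1-r(0)}2\,\ell .$$
This is the stated bound in each case. □

PROOF OF THE UPPER BOUNDS IN THEOREM 1.1. In (i) we have $\ell\ge1$. Take $T=(\log\ell)/(2\alpha)$, or $T=(\log\ell)/(4\alpha)$ in the reversible case. Lemma 3.2 gives $\|h_T^x\|_2\le e$, and (2.2) proves (i).

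For (ii), let $\ell_*=\log(1/\pi_*)\ge\log2$. If $\ell_*\ge1$, take $T=(\log\ell_*)/(4\alpha)$. Then $\|h_T^x\|_2\le e$ for every $x$, so (2.2) and Lemma 3.1 give
$$\tau\le T+2/\lambda\le T+1/\alpha.$$
If $\ell_*<1$, then $\|h_0^x\|_2\le e^{1/2}$ for every $x$, so $\tau\le3/(2\lambda)\le3/(4\alpha)$. This suffices because $\log\ell_*\ge\log\log2>-1$. □

### 3.3. A lower bound on $\alpha$

**LEMMA 3.3.** *Let $(K,\pi)$ be reversible, and suppose that $\max_x\|h_t^x-1\|_2\le M$ for some $t\ge0$ and $M>0$. If $w>0$, $Ew=1$ and $Eg=0$, then*
$$E(g^2\log w)\le2t\,\mathcal E(g,g)+2(\log M)\|g\|_2^2 .$$

PROOF. Let $A=M^{-2}(H_t-E)^2$, a nonnegative self-adjoint operator. By reversibility, $(H_t-E)v=\sum_x\pi(x)v(x)(h_t^x-1)$ for every function $v$. The triangle and Cauchy–Schwarz inequalities give
$$\langle Av,v\rangle\le\|v\|_1^2\le E(v^2/w).\tag{3.1}$$

Fix $z>0$, and put $u=(z+A)^{-1}g$ and $v=g/(z+1/w)$. By (3.1), $\langle(z+A)v,v\rangle\le\langle g,v\rangle$. Hence
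$$0\le\langle(z+A)(u-v),u-v\rangle\le\langle g,u\rangle-\langle g,v\rangle .$$
Writing $g=\sum_ic_i\psi_i$, this reads
$$E\Big(\frac{g^2}{z+1/w}\Big)\le\sum_i\frac{c_i^2}{z+M^{-2}e^{-2t\lambda_i}} .$$
Subtract $\|g\|_2^2/(z+1)$ from both sides and integrate in $z$, using
$$\int_0^\infty\Big(\frac1{z+a}-\frac1{z+1}\Big)dz=-\log a\qquad(a>0).$$
The result is $E(g^2\log w)\le\sum_ic_i^2(2t\lambda_i+2\log M)$, as claimed. □

PROOF OF THE LOWER BOUND IN THEOREM 1.1. Let $f>0$, and apply Lemma 3.1 with $m=Ef$ and $g=f-m$. The function $f_s=(1-s)m+sf$ is positive for $0\le s\le1$. By continuity in $t$, Lemma 3.3 applies with $t=\tau$ and $M=1/e$. Thus
$$\phi''(s)\le2E(g^2\log w_s)+4\|g\|_2^2\le4\tau\,\mathcal E(g,g)=4\tau\,\mathcal E(f,f).$$
Since $\phi(0)=\phi'(0)=0$, we obtain $\mathcal L(f)=\phi(1)\le2\tau\,\mathcal E(f,f)$. Hence $\alpha\ge1/(2\tau)$. □

REMARK. Any irreducible $K$ has the same quadratic form $\mathcal E(f,f)$ as the irreducible reversible kernel $\frac12(K+K^*)$, where $K^*$ is the adjoint on $\ell^2(\pi)$. So $\alpha>0$ for nonreversible chains too.

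## 4. Examples and applications

Nothing in this section is needed for Theorem 1.1.

**4.1. Two points and the hypercube.** Let $K$ exchange the two points of $\{-1,1\}$. Then $\lambda=2$ and $\|h_t^x-1\|_2=e^{-2t}$, so $\tau=1/2$. The inequalities $1/(2\tau)\le\alpha\le\lambda/2$ force $\alpha=1$. Thus the lower bound in Theorem 1.1 is attained, and it contains Gross's two-point inequality [10].

Now let $K$ flip a uniformly chosen coordinate of $\{-1,1\}^d$. Here $\alpha=1/d$ by [6], Example 3.2, and
$$\|h_t^x-1\|_2^2=(1+e^{-4t/d})^d-1.$$
Both $\tau$ and its upper bound in Theorem 1.1 equal $\frac14d\log d+O(d)$.

**4.2. Other norms.** The same proof gives the general estimate for which [6] uses interpolation. Let $(K,\pi)$ be reversible, $2<q\le\infty$ and $\theta=1-2/q$, and suppose that $\|H_t-E\|_{2\to q}\le M$. Let $q'$ be the conjugate exponent. Duality and Hölder's inequality replace (3.1) by
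$$\langle Av,v\rangle\le\|v\|_{q'}^2\le E(v^2/w^\theta).$$
The rest of the proof of Lemma 3.3 applies with $w^\theta$ in place of $w$. Lemma 3.1 then yields
$$\theta\,\mathcal L(f)\le2t\,\mathcal E(f,f)+2(\log M+\theta)\operatorname{Var}(f)\qquad(f>0).$$
If $\|H_t\|_{2\to q}\le M$, then $M\ge1$, and our hypothesis holds because $H_t-E=H_t(I-E)$. In that case
$$\alpha\ge\frac{\theta\lambda}{2(\lambda t+\log M+\theta)},$$
which is Theorem 3.9 of [6].

## APPENDIX

This appendix computes $\alpha$ for the chain $K(x,y)=\pi(y)$, whose Dirichlet form is the variance. Up to a scalar factor, this covers all irreducible two-point chains and simple random walk on the complete graph.

In [6], the problem is reduced to two points through the existence of a minimizer and its Euler–Lagrange equation. The two-point case, found independently by Higuchi and Yoshida, is then settled by a long study of derivatives. A shorter two-point proof, due to Bobkov, appears in [17]; see also [2].

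We instead reduce to two points by matching two moments, which needs no minimizer, and finish with one derivative. The reduction is an instance of the classical Chebyshev–Markov method [12]. A polynomial majorant of the entropy is also used by Frank and Ivanisvili [7] for cycles. The monotonicity in the second step amounts to the convexity of binary entropy as a function of $\sqrt{r(1-r)}$, familiar from Wootters [19].

**THEOREM A.1** ([6], Theorem A.1). *Let $\pi$ be a positive probability measure on a finite set with at least two points. Put $p=\pi_*$, $q=1-p$ and*
$$C=\frac{\log(q/p)}{q-p},$$
*with $C=2$ if $p=1/2$. The chain $K(x,y)=\pi(y)$ has $\alpha=1/C$.*

PROOF. To prove $\mathcal L(f)\le C\operatorname{Var}(f)$, we may assume that $f$ is positive and nonconstant, with $\|f\|_2=1$.

*Reduction to two points.* Let $m$ and $\sigma$ be the mean and standard deviation of $f$. Put $a=m-\sigma\sqrt{p/q}$ and $b=m+\sigma\sqrt{q/p}$. Then
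$$E\,Q(f)=q\,Q(a)+p\,Q(b)\tag{A.1}$$
for every polynomial $Q$ of degree at most $2$. The choice $Q(z)=(z-a)^2$ gives $\pi(x)(f(x)-a)^2\le p(b-a)^2$, so $f\le b$. The choice $Q(z)=z(b-z)$ then gives $qa(b-a)>0$, so $a>0$.

Let $\Phi(z)=z^2\log z^2$. Choose $Q$ to agree with $\Phi$ at $a$ and $b$, with $Q'(a)=\Phi'(a)$. For $0<z\le b$, the remainder formula for Hermite interpolation gives some $\xi>0$ with
$$\Phi(z)-Q(z)=\tfrac16\Phi'''(\xi)(z-a)^2(z-b)\le0,$$
since $\Phi'''(\xi)=4/\xi$. By (A.1), $\mathcal L(f)\le q\Phi(a)+p\Phi(b)$.

Set $r=pb^2$. Then $1-r=qa^2$, $0<r<1$ and $\sigma^2=pq(b-a)^2$. Therefore $\mathcal L(f)-C\operatorname{Var}(f)\le G(r)$, where
$$G(r)=r\log\frac rp+(1-r)\log\frac{1-r}q-C\Big(\sqrt{qr}-\sqrt{p(1-r)}\Big)^2 .$$

*The two-point inequality.* Since $C(q-p)=\log(q/p)$,
$$G'(r)=C\sqrt{pq}\,\frac{1-2r}{\sqrt{r(1-r)}}-\log\frac{1-r}r .$$
This is odd about $1/2$, so $G(r)=G(1-r)$ and we may take $r\le1/2$.

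Put $y=\frac12\log[(1-r)/r]\ge0$ and $S(r)=y/\sinh y$, with $S(1/2)=1$. Since $(\sinh y)/y$ increases with $y$, the function $S$ increases on $(0,1/2]$. From $2\sinh y=(1-2r)/\sqrt{r(1-r)}$ we get $S(p)=C\sqrt{pq}$ and
$$G'(r)=2\,\big(S(p)-S(r)\big)\sinh y .$$
Hence $G(r)\le G(p)=0$, which proves $\alpha\ge1/C$.

*Sharpness.* If $p<1/2$, let $f$ equal $\sqrt{q/p}$ at one point of mass $p$ and $\sqrt{p/q}$ elsewhere. Then $\mathcal L(f)=(q-p)\log(q/p)$ and $\operatorname{Var}(f)=(q-p)^2$, so $\alpha\le1/C$. If $p=1/2$, Lemma 3.1 gives $\alpha\le\lambda/2=1/2$. □
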